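# LOCAL ASYMPTOTIC ANALYSIS OF PENALIZED LIKELIHOOD ESTIMATORS WITHOUT GLOBAL REGULARITY

Claude

*Autonomous unpublished manuscript*

Penalized likelihood estimators of a log-density, a log-hazard and a logistic regression function are studied. The penalty is quadratic in the derivatives of order $m>d/2$, and the domain may be a bounded convex subset of $R^d$, a half line or all of $R^d$. Consider a region where the target is bounded and the design density is bounded away from zero and infinity. For deterministic $\lambda\to0$ with $n\lambda^{d/(2m)}\ge1$, the usual Sobolev rates hold there for every order of smoothness up to $m$, and up to $2m$ in the interior. Uniform rates hold if $n\lambda^{d/(2m)}/\log n\to\infty$. Outside the region, only a logarithmic moment is required of the data. For $\lambda\to0$, the condition $n\lambda^{d/(2m)}\to\infty$ is necessary and sufficient for $L_2$ consistency on the region. It is also necessary and sufficient for $L_1$ consistency of the density estimator, for every density with a logarithmic moment.

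*AMS subject classifications.* Primary 62G20; secondary 62G07, 62G08, 35J30.

*Key words and phrases.* Localization, energy estimates, rates of convergence, universal consistency.

## 1. Introduction.

Roughness penalties have been used in likelihood estimation of curves since the work of Good and Gaskins (1971). One minimizes

$$l_{n\lambda}(\theta)=l_n(\theta)+\lambda J(\theta),\qquad J(\theta)=\tfrac12\int_\Omega|D^m\theta|^2,\tag{1.1}$$

where $l_n$ measures lack of fit to $n$ observations and $D^m\theta$ is the array of all derivatives of order $m$. The number $h=\lambda^{1/(2m)}$ acts as a bandwidth.

Cox and O'Sullivan (1990, Theorem 1.1) treated log-density, log-hazard and logistic regression estimation on $[0,1]$. For $m\ge2$ and a target $\theta_0\in W_2^s$, they proved that the squared $W_2^\sigma$ error is $O_P(h^{2(s-\sigma)}+n^{-1}h^{-2\sigma-1})$. Their theorem needs $3/2<s\le m$, $\sigma\le s/2-1/4$ and $nh^{4+\varepsilon}\to\infty$ for some $\varepsilon>0$. It also needs the relevant densities to be bounded away from zero and infinity on the whole domain.

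Some of these restrictions have since been eased. Gu and Qiu (1993), van de Geer (2000) and Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) give global rates when the target has finite penalty. Huang and Su (2021) cover penalized splines on compact domains for integer smoothness. Shang and Cheng (2013) prove pointwise normality in univariate regression with $\theta_0\in W_2^m$, under conditions that include $nh^2\to\infty$. Kalogridis (2026) allows rougher targets in regression with additive errors, under an embedding condition which for Sobolev spaces means $s>d/2$. All of these results rest on global hypotheses about the target.

More is known for least squares, where the estimator is linear. Zhang, Li and Lin (2024) reach every $s>0$, Eggermont and LaRiccia (2006) give uniform bounds, and Silverman (1984) and Nychka (1995) explain the local behavior of the fit. Eggermont and LaRiccia (1999) compare a penalized density estimator pointwise with a kernel estimator, for a first order penalty on the root density.

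We show that the nonlinear estimators (1.1) are local, in every dimension and for every $m>d/2$. This removes the global hypotheses and the restrictions on $s$ and $\sigma$ at the lower end of smoothness, and it gives the exact condition on $\lambda$ for consistency.

### 1.1. Examples.

Let $\Omega\subset R^d$ be open and convex, and let $m>d/2$ be an integer. For $x\in\bar\Omega$ put $B(x,r)=\{y\in\bar\Omega:|y-x|<r\}$. We suppose that for some $\gamma>0$ each $B(x,r)$ with $r\le1$ contains a Euclidean ball of radius $\gamma r$. Bounded convex domains, half lines and $R^d$ all qualify.

The observations are i.i.d., with $X_i\in\bar\Omega$. *Throughout we assume $E\log(2+|X_1|)<\infty$*, which is automatic for bounded $\Omega$. In each example,

$$l_n(\theta)=\int\psi(\theta)\,dA_n-\int\theta\,dN_n\tag{1.2}$$

for two measures $A_n$ and $N_n$.

**EXAMPLE 1.** Log-density estimation [Silverman (1982)]. Here $\psi=\exp$, $A_n$ is Lebesgue measure on $\Omega$, and $N_n$ is the empirical law of the $X_i$.

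**EXAMPLE 2.** Log-hazard estimation. Here $\Omega=(0,\tau)$ with $\tau\le\infty$, and we observe times $X_i$ with failure indicators $\delta_i$. We take $\psi=\exp$, $N_n(B)=n^{-1}\sum\delta_i1_B(X_i)$ and $dA_n=S_n\,dt$, where $S_n(t)=n^{-1}\#\{i:X_i\ge t\}$.

**EXAMPLE 3.** Logistic regression. We observe $(X_i,Y_i)$ with $Y_i\in\{0,1\}$. Here $\psi(t)=\log(1+e^t)$, $A_n$ is the empirical law of the $X_i$, and $N_n(B)=n^{-1}\sum Y_i1_B(X_i)$.

Put $A=EA_n$ and $N=EN_n$, and let $f_A,f_N$ be the densities of their absolutely continuous parts. The target is defined by

$$\psi'(\theta_0)=f_N/f_A$$

on the set $\Omega_0$ where $f_A>0$ and this equation has a finite solution. It is the log-density, the log-hazard (under independent censoring) or the logit. Call the model *nondegenerate on $V$* if, on $V$, both measures are absolutely continuous, $f_A$ is bounded away from zero and infinity, and $\theta_0$ is bounded.

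Let $\hat\theta$ minimize (1.1), with $\hat\theta=0$ if there is no unique minimizer. The sequence $\lambda=\lambda_n$ is deterministic and $h=\lambda^{1/(2m)}$. We write $C^s$ for the functions with bounded derivatives up to order $\lceil s\rceil-1$, the last being Hölder with exponent $s-\lceil s\rceil+1$.

**THEOREM 1.1.** *In any of the three examples, let $U=B(x_0,\rho_1)$ and $V=B(x_0,\rho_2)$ with $\rho_1<\rho_2$. Suppose that the model is nondegenerate on $V$ and that $\lambda\to0$. Then a unique minimizer exists with probability tending to one. Let $0<s\le m$, or $0<s\le2m$ if $\bar U\subset\Omega$.*

(i) *If $\theta_0$ agrees on $V$ with a bounded function in $W_2^s(R^d)$ and $nh^d\ge1$, then for $0\le\sigma\le\min(s,m)$,*

$$\|\hat\theta-\theta_0\|^2_{W_2^\sigma(U)}=O_P\big(h^{2(s-\sigma)}+n^{-1}h^{-2\sigma-d}\big).$$

(ii) *If $\theta_0$ agrees on $V$ with a function in $C^s(R^d)$ and $nh^d/\log n\to\infty$, then*

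$$\sup_U|\hat\theta-\theta_0|=O_P\Big(h^s+\big\{\log(1/h)/(nh^d)\big\}^{1/2}\Big).$$

(iii) *With no smoothness assumption, $\|\hat\theta-\theta_0\|_{L_2(U)}\to0$ in probability if and only if $nh^d\to\infty$.*

For bounded $\Omega$ one may take $U=V=\bar\Omega$. The theorem of Cox and O'Sullivan is then part (i) with $d=1$, $s=mp$ and $\sigma=mb$. Balancing the terms gives the rates $n^{-(s-\sigma)/(2s+d)}$ and $(\log n/n)^{s/(2s+d)}$ for the norms, which are the familiar optimal rates [Stone (1982)]. Outside $V$ the data may have gaps, poles, atoms or heavy tails, and in Example 3 the classes may be perfectly separated there.

**THEOREM 1.2.** *Let the model be nondegenerate near $x\in\Omega$. Suppose that $|\theta_0(y)-g(y)|\le C|y-x|^s$ near $x$, where $0<s\le2m$ and $g$ is a polynomial of degree less than $2m$. If $\lambda\to0$ and $nh^d\ge1$, then*

$$\hat\theta(x)-\theta_0(x)=O_P\big(h^s+(nh^d)^{-1/2}\big).$$

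*If also $f_A$ is continuous at $x$, $nh^d\to\infty$ and $nh^{d+2s}\to0$, then $(nh^d)^{1/2}\{\hat\theta(x)-\theta_0(x)\}$ is asymptotically normal with mean zero and variance*

$$I_x^{d/(2m)-1}(2\pi)^{-d}\int_{R^d}(1+|\xi|^{2m})^{-2}d\xi,\qquad I_x=f_A(x)\psi''(\theta_0(x)).$$

The last theorem needs no nondegeneracy at all. Its second part is the analogue of a result of Devroye (1983) for kernel estimators.

**THEOREM 1.3.** *Let $\lambda\to0$, and let the law of the data be arbitrary, subject to the logarithmic moment.*

(i) *If $nh^d\to\infty$, then in each example $\hat\theta(x)\to\theta_0(x)$ in probability for Lebesgue almost every $x\in\Omega_0$.*

(ii) *In Example 1, if $X_1$ has density $f_0$, then $\int_\Omega|e^{\hat\theta}-f_0|\to0$ in probability if and only if $nh^d\to\infty$.*

The proofs are in Section 4.

### 1.2. Outline of the error analysis.

Linearization requires $\hat\theta$ to stay in a range where $\psi''$ is bounded above and below. This is usually deduced from a global error bound, a step that costs smoothness and powers of $h$. Under our hypotheses no such bound is available, and for $m\ge2$ there is no maximum principle either.

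We prove local boundedness directly. Comparison with one fixed function shows that $\hat\theta=O(\lambda^{-3/4})$ on bounded sets. We then show that if $\hat\theta$ is a small multiple of $(r/h)^{2m}$ on a ball of radius $r$, the same is true with $r/2$ in place of $r$. This step uses only that the data are spread over the ball. Iterating down to $r\approx h$ bounds $\hat\theta$ by a constant. The estimating equation is then uniformly monotone near the point of interest, and an exponential weight separates that point from the rest of the sample.

Three devices are borrowed from the theory of elliptic equations. Energy estimates for higher order equations with sublinear absorption were developed by Bernis (1984). Descent to a random smallest scale is modeled on Armstrong and Smart (2016). The exponential weights follow Agmon (1982).

## 2. Theoretical framework.

Positive constants $c,C$ may change from line to line and never depend on $n$ or $\lambda$. The probability space is taken to be complete.

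### 2.1. Parameter space and local norms.

**ASSUMPTION A.1.** $\Omega$, $m$ and $l_n$ are as in Section 1.1. The parameter space $\Theta$ consists of the functions that lie in $W_2^m$ on bounded parts of $\Omega$ and have $J<\infty$.

Write $\langle u,v\rangle_m=\int_\Omega D^mu\cdot D^mv$. For $r\le1$ define

$$\|u\|_{x,r}^2=\sum_{j=0}^mr^{2j-d}\int_{B(x,r)}|D^ju|^2.$$

Let $|u|_{x,r}^2$ be the term $j=m$, and let $(\|u\|'_{x,r})^2$ be the sum of the other terms.

Dilated to unit radius, the sets $B(x,r)$ are convex and contain a ball of radius $\gamma$, so they are uniformly Lipschitz. The Sobolev, Poincaré and interpolation inequalities [Adams and Fournier (2003)] therefore hold with constants depending only on $m,d,\gamma$. Since $m-d/2\ge1/2$, for $y,z\in B(x,r)$ and $0<t\le1$ we have

$$|u(y)|\le C\|u\|_{x,r},\qquad|u(y)-u(z)|\le C(|y-z|/r)^{1/4}\|u\|_{x,r},\tag{2.1}$$

$$\|u-q\|_{x,r}\le C|u|_{x,r}\quad\text{for some polynomial }q\text{ of degree}<m,\tag{2.2}$$

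$$\|u\|'_{x,r}\le t|u|_{x,r}+C_t\,r^{-d}\int_{B(x,r)}|u|.\tag{2.3}$$

### 2.2. Regular and good balls.

Let $\mathcal M_n=\{A_n,N_n\}$ in Examples 1 and 2, and $\mathcal M_n=\{A_n,N_n,A_n-N_n\}$ in Example 3. Let $\mathcal M$ be the family of their expectations. A ball $B(z,\rho)$ is *$\kappa$-balanced* for a family if

$$\kappa^{-1}\rho^d\le\nu(B(z,\rho))\le\kappa\rho^d$$

for each member $\nu$. Fix $\kappa\ge1$ and a number $M\ge16$. For $r\le1$, call $B(x,r)$

- *regular* if $B(z,\rho)$ is $\kappa$-balanced for $\mathcal M$ whenever $z\in B(x,r)$ and $r/(2M)\le\rho\le r$;
- *good* if $B(z,r/M)$ is $2^{d+1}\kappa$-balanced for $\mathcal M_n$ whenever $z\in B(x,r)$.

The value of $M$ is fixed in Lemmas 2.2 and 3.1. The constants in those two lemmas, and hence $M$, depend only on $m,d,\gamma,\kappa$.

**LEMMA 2.1.** *A regular ball of radius $r$ fails to be good with probability at most $C\exp(-cnr^d)$.*

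**PROOF.** Take a net $\{z_j\}$ in the ball with mesh $r/(2M)$ and at most $CM^d$ points. Each $B(z,r/M)$ lies between $B(z_j,r/(2M))$ and $B(z_j,2r/M)$ for some $j$. The mass of any of these balls under a member of $\mathcal M_n$ is an average of $n$ i.i.d. bounded nonnegative variables with mean at least $cr^d$. By Chernoff's bound, it is within a factor 2 of its mean except with probability $2\exp(-cnr^d)$. □

**LEMMA 2.2.** *Let $B=B(x,r)$ be good and let $\nu,\nu'\in\mathcal M_n$. Suppose $F\ge0$ vanishes outside $B(x,7r/8)$ and $|F(y)-F(z)|\le Q(|y-z|/r)^{1/4}$ on $B$. Then*

$$c\int F\,dy-CQM^{-1/4}r^d\le\int F\,d\nu\le C\int F\,dy+CQM^{-1/4}r^d.\tag{2.4}$$

*If $M$ is large enough, then for all $u\in\Theta$,*

$$\|u\|_{x,r}\le C\Big\{|u|_{x,r}+r^{-d}\int_Bu_+\,d\nu+r^{-d}\int_Bu_-\,d\nu'\Big\}.\tag{2.5}$$

**PROOF.** With $\rho=r/M$, Fubini's theorem gives

$$\int_{B(x,15r/16)}\int_{B(z,\rho)}F\,d\nu\,dz=\int F(y)\,|B(y,\rho)|\,d\nu(y).$$

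The inner integral differs from $F(z)\nu(B(z,\rho))$ by at most $QM^{-1/4}\nu(B(z,\rho))$. Both $\nu(B(z,\rho))$ and the volume $|B(y,\rho)|$ are comparable to $\rho^d$. This proves (2.4).

By (2.2) and the equivalence of norms on polynomials,

$$\|u\|_{x,r}\le C|u|_{x,r}+Cr^{-d}\int_{B(x,r/2)}|u|.$$

Apply (2.4) to $\eta u_+$ and $\eta u_-$, where $\eta$ is a smooth cutoff equal to 1 on $B(x,r/2)$. By (2.1) we may take $Q=C\|u\|_{x,r}$. For large $M$ the error term is absorbed on the left. □

### 2.3. Existence and a crude bound.

**ASSUMPTION A.2.** $E\log(2+|X_1|)<\infty$, and some fixed ball $B(x_0,r_0)$ is regular.

Constants may now depend on $x_0$ and $r_0$. Put $\Lambda_n=n^{-1}\sum\log(2+|X_i|)$ and

$$G=\{B(x_0,r_0)\text{ is good and }\Lambda_n\le\lambda^{-1/2}\}.$$

By Lemma 2.1 and Markov's inequality, $P(G)\to1$ when $n\to\infty$ and $\lambda\to0$.

**PROPOSITION 2.1.** *Let $\lambda\le1$. On $G$, the functional $l_{n\lambda}$ has a unique minimizer over $\Theta$, and*

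$$\|\hat\theta\|_{y,1}\le C(1+|y-x_0|)^m\lambda^{-3/4},\qquad y\in\bar\Omega.\tag{2.6}$$

**PROOF.** For $\theta\in\Theta$ with $l_n(\theta)<\infty$, let $T=2+\|\theta\|_{x_0,r_0}+J(\theta)^{1/2}$. The proof has three steps.

(a) *Growth.* Join $x_0$ to $y$ by at most $2|y-x_0|+2$ collinear points $z_j$, with consecutive distances at most $1/2$. Let $q_j$ be given by (2.2) on $B(z_j,1)$. The coefficients of $q_0$ about $x_0$ are $O(T)$. Since $B(z_j,1/2)$ lies in two consecutive balls, the coefficients of $q_{j+1}-q_j$ about $z_j$ are also $O(T)$. Summing over $j$ gives

$$\|\theta\|_{y,1}\le C(1+|y-x_0|)^mT.\tag{2.7}$$

(b) *Lower bound for $l_n$.* In Examples 1 and 2, put $I=\int e^\theta dA_n$ and $l_n^+=I+\int\theta_-dN_n$. In Example 3, put $l_n^+=l_n$, which is at least $\int\theta_+d(A_n-N_n)+\int\theta_-dN_n$. In all cases (2.5) gives

$$T\le C(1+J^{1/2}+l_n^+).\tag{2.8}$$

We claim that

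$$l_n\ge\tfrac12l_n^+-C(\log T+\Lambda_n).\tag{2.9}$$

Only Examples 1 and 2 need proof. By (2.1) and (2.7), $\theta\ge\theta(X_i)-1$ on $B_i=B(X_i,\rho_i)$, where $\rho_i=cT^{-4}(2+|X_i|)^{-4m}$. Hence

$$\theta(X_i)\le1+\log I-\log A_n(B_i).$$

In Example 1, $A_n(B_i)\ge c\rho_i^d$.

In Example 2, goodness gives $c\le A_n(B(x_0,r_0))\le t+2r_0S_n(t)$ for every $t>0$. So $S_n(t_0)\ge c$ for a constant $t_0>0$, and we may assume $\rho_i\le t_0$. Integrate over $(X_i-\rho_i,X_i)$ if $X_i\ge\rho_i$, and over $(0,\rho_i)$ otherwise. This gives $A_n(B_i)\ge c\rho_iS_n(X_i)$. Moreover,

$$n^{-1}\sum_i\log\{1/S_n(X_i)\}\le n^{-1}\sum_{j=1}^n\log(n/j)\le1.$$

In both examples, therefore, $\int\theta_+dN_n\le\log(1+I)+C(\log T+\Lambda_n)$. Since $l_n=l_n^+-\int\theta_+dN_n$, (2.9) follows.

(c) *Comparison.* The function $\theta_1(y)=-d\log(1+|y|^2)$ belongs to $\Theta$ because $2m>d$, and $l_{n\lambda}(\theta_1)\le C\Lambda_n$. If $l_{n\lambda}(\theta)\le l_{n\lambda}(\theta_1)$, then (2.9) gives $l_n^++\lambda J\le C(\log T+\Lambda_n)$. By (2.8),

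$$T\le C(\log T+\lambda^{-1/2})+C\lambda^{-1/2}(\log T+\lambda^{-1/2})^{1/2}.$$

Using $(\log T)^{1/2}\le CT^{1/3}$ and Young's inequality, we obtain $T\le C\lambda^{-3/4}$.

By (2.7), a minimizing sequence has a subsequence converging locally uniformly, with its $m$th derivatives converging weakly in $L_2$. The limit is a minimizer by Fatou's lemma and weak lower semicontinuity, and it satisfies (2.6). By strict convexity, two minimizers differ by a polynomial of degree less than $m$ that vanishes $A_n$-almost everywhere. By (2.5) this polynomial is zero. □

By *rescaling by $r$ about $x$* we mean using the coordinate $(y-x)/r$ and multiplying all measures by $r^{-d}$, without changing notation. After this operation, the variational equation on $G$ reads

$$(h/r)^{2m}\langle\hat\theta,\phi\rangle_m+\int\psi'(\hat\theta)\phi\,dA_n-\int\phi\,dN_n=0\tag{2.10}$$

for every $\phi\in\Theta$ with bounded support.

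## 3. General localization results.

Assumptions A.1 and A.2 apply in this section. The point $x$ ranges over a fixed bounded set, and $h$ is smaller than a suitable constant. We write $K=nh^d$.

### 3.1. Descent through scales and local boundedness.

**LEMMA 3.1.** *One can choose $\delta\in(0,1]$, $L_0\ge1$ and $M$ so that the following holds on $G$. If $B(x,r)$ is good, $r\ge L_0h$ and $\|\hat\theta\|_{x,r}\le\delta(r/h)^{2m}$, then*

$$\|\hat\theta\|_{x,r/2}\le\delta\{r/(2h)\}^{2m}.$$

**PROOF.** Rescale by $r$ about $x$. Put $H=(r/h)^{2m}$, $v=\hat\theta/H$ and $\varepsilon=M^{-1/4}+H^{-1}$. Then $\|v\|_{0,1}\le\delta\le1$. Let $\eta$ be a fixed smooth cutoff with values in $[0,1]$, supported in a ball $B=B(0,\rho)$ with $\rho\le7/8$. Taking $\phi=\eta v$ in (2.10) gives

$$\langle v,\eta v\rangle_m+\Xi=0,\qquad\Xi=\int\eta v\,\psi'(Hv)\,dA_n-\int\eta v\,dN_n.$$

In Example 3, $t\psi'(Ht)\ge t_+-H^{-1}$ for all real $t$. Therefore

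$$\Xi\ge\int\eta v_+\,d(A_n-N_n)+\int\eta v_-\,dN_n-H^{-1}\int\eta\,dA_n.$$

In Examples 1 and 2, $te^{Ht}\ge kt_+-C_kH^{-1}$ for any $k\ge1$. Therefore

$$\Xi\ge k\int\eta v_+\,dA_n-\int\eta v_+\,dN_n+\int\eta v_-\,dN_n-C_kH^{-1}\int\eta\,dA_n.$$

Apply (2.4), with $Q\le C$ by (2.1), and take $k$ large in terms of the constants in (2.4). In every case $\Xi\ge c\int\eta|v|-C\varepsilon$. Leibniz's rule now yields

$$\int\eta|D^mv|^2+c\int\eta|v|\le C\delta\|v\|_{W_2^{m-1}(B)}+C\varepsilon.\tag{3.1}$$

We use (3.1) twice. First take $\rho=7/8$ and $\eta=1$ on $B(0,3/4)$. This gives $\int_{B(0,3/4)}|v|\le C(\delta^2+\varepsilon)$. By (2.3), for any $t\in(0,1]$,

$$\|v\|_{W_2^{m-1}(B(0,3/4))}\le Ct\delta+C_t(\delta^2+\varepsilon).$$

Next take $\rho=3/4$ and $\eta=1$ on $B(0,1/2)$, and insert the last bound in (3.1). Together the two inequalities give

$$\|v\|_{0,1/2}^2\le Ct\delta^2+C_t(\delta^3+\varepsilon).$$

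Choose $t$, then $\delta$, and finally $M$ and $L_0$ so that $\varepsilon\le\delta^3$ and the right side is at most $2^{-4m}\delta^2$. □

**THEOREM 3.1** (Local boundedness). *Suppose $L_0h\le r_1\le r_0$ and $B(x,r)$ is regular for $r_1\le r\le r_0$. Then*

$$P\big(G,\ \|\hat\theta\|_{x,r_1}>(r_1/h)^{2m}\big)\le C\exp(-cnr_1^d).\tag{3.2}$$

*If $B(x,r)$ is regular for $h\le r\le r_0$, then for every $L\ge L_0$,*

$$P\big(G,\ \|\hat\theta\|_{x,h}>L^{2m+d/2}\big)\le C\exp(-cKL^d).\tag{3.3}$$

**PROOF.** Choose $k\ge0$ with $r=2^kr_1\in(r_0/2,r_0]$. On $G$, (2.6) gives

$$\|\hat\theta\|_{x,r}\le C\lambda^{-3/4}\le\delta(r/h)^{2m}$$

for small $\lambda$. If the balls $B(x,2^jr_1)$, $1\le j\le k$, are all good, Lemma 3.1 carries this bound down to $r_1$. By Lemma 2.1, the probability that one of them is not good is at most $C\sum_j\exp(-c2^{jd}nr_1^d)$. This proves (3.2) when $nr_1^d\ge1$, and (3.2) is trivial otherwise.

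For $Lh\le r_0$, (3.3) follows from (3.2) because $\|u\|_{x,h}\le L^{d/2}\|u\|_{x,Lh}$. For $Lh>r_0$ the event is empty, since on $G$ we have $\|\hat\theta\|_{x,h}\le Ch^{-d/2}\lambda^{-3/4}\le(r_0/h)^{2m+d/2}$. □

### 3.2. Weighted linearization.

**ASSUMPTION A.3.** $K\ge1$, $2\le R\le r_0/h$, and $B(y,r)$ is regular for all $y\in B(x,Rh)$ and $h\le r\le r_0$. The function $g$ is smooth and nonrandom, with $h^j|D^jg|\le C$ on $B(x,2r_0)$ for $0\le j\le m$.

For $\beta\in(0,1]$ let $\omega(y)=\exp(-\beta|y-x|/h)$. The systematic error will be measured by

$$b_x(g)=h^{-d}\int_{B(x,Rh)}\omega\,d|N-\psi'(g)A|+\Big(h^{2m-d}\int_{B(x,Rh)}\omega|D^mg|^2\Big)^{1/2}.\tag{3.4}$$

If the Euclidean ball of radius $Rh$ about $x$ lies in $\Omega$, the second term may be replaced by

$$h^{2m-d}\int_{B(x,Rh)}\omega\,|\Delta^mg|.\tag{3.5}$$

Let $S=\min(R,2K)$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 for $|y|\le1/2$ and to 0 for $|y|\ge3/4$. In coordinates rescaled by $h$ about $x$, define

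$$w(y)=\chi(y/S)\,e^{-\beta[y]},\qquad[y]=(1+|y|^2)^{1/2}.$$

Let $\|\cdot\|$ be the $W_2^m$ norm on the whole rescaled domain.

**THEOREM 3.2** (Local error bound). *Assume A.3 and fix a sufficiently small $\beta$. There are an event $\mathcal E\subset G$ and a random variable $Z\ge0$ such that*

$$P(G\setminus\mathcal E)\le Ce^{-cK},\qquad EZ^2\le C/K,\qquad P\big(Z>C\{(t/K)^{1/2}+t/K\}\big)\le2e^{-t}\quad(t>0),$$

*and on $\mathcal E$,*

$$\|\hat\theta-g\|_{x,h}\le C\|w(\hat\theta-g)\|\le C\{b_x(g)+Z+e^{-cR}+K^{-1}\}.\tag{3.6}$$

*Furthermore,*

$$E\,1_G\|\hat\theta-g\|_{x,h}^2\le C\{b_x(g)^2+K^{-1}+e^{-cR}\}.\tag{3.7}$$

*The constants do not depend on $x$ or $R$.*

**PROOF.** Let $\{y_j\}$ be a maximal $h$-separated subset of $B(x,Sh)$. The balls $B(y_j,h)$ cover $B(x,Sh)$ with bounded overlap, and there are at most $CS^d$ of them. Let $\mathcal E$ be the part of $G$ on which each of these balls is good and $\|\hat\theta\|_{y_j,h}\le L_0^{2m+d/2}$ for all $j$. By Lemma 2.1, (3.3) and $S\le2K$,

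$$P(G\setminus\mathcal E)\le CS^de^{-cK}\le Ce^{-cK/2}.$$

*The weighted estimate.* Work on $\mathcal E$, rescale by $h$ about $x$, and put $v=\hat\theta-g$ and $z=wv$. On $B(0,S)$ both $\hat\theta$ and $g$ are bounded by a constant, so

$$a=\int_0^1\psi''(g+tv)\,dt$$

lies between two positive constants there. Also, the squared $W_2^m$ norm of $v$ on $B(0,S)$ is at most $CS^d$. Equation (2.10) becomes

$$\langle v,\phi\rangle_m+\int av\phi\,dA_n=\zeta(\phi),\qquad\zeta(\phi)=\int\phi\,dN_n-\int\psi'(g)\phi\,dA_n-\langle g,\phi\rangle_m.\tag{3.8}$$

Apply (2.5) with $\nu=\nu'=A_n$ on each ball of the cover. These balls have bounded $A_n$ mass, so the Cauchy–Schwarz inequality and summation give

$$c\|z\|^2\le\langle z,z\rangle_m+\int az^2\,dA_n.\tag{3.9}$$

We next compare $\langle z,z\rangle_m$ with $\langle v,wz\rangle_m$. For $|y|\le S/2$ and $1\le j\le m$, both $|D^jw|/w$ and $w|D^j(1/w)|$ are at most $C\beta$. Hence $wD^mv$ and $w^{-1}D^m(wz)$ each differ there from $D^mz$ by at most $C\beta\sum_{j<m}|D^jz|$. For $|y|>S/2$, the function $w$ and its derivatives up to order $m$ are at most $Ce^{-\beta S/2}$. It follows that

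$$|\langle z,z\rangle_m-\langle v,wz\rangle_m|\le C\beta\|z\|^2+CS^de^{-\beta S}.\tag{3.10}$$

Take $\phi=wz$ in (3.8) and use (3.9) and (3.10). For small $\beta$ we get

$$\|z\|\le C\sup_{\|\phi\|\le1}|\zeta(w\phi)|+Ce^{-cS}.\tag{3.11}$$

Here $e^{-cS}\le e^{-cR}+C/K$.

*The systematic part.* By (2.1), $\sup|\phi|\le C\|\phi\|$. Also $|D^jw|\le C\omega$ for $j\le m$. The Cauchy–Schwarz inequality therefore gives $|E\zeta(w\phi)|\le Cb_x(g)\|\phi\|$. In the interior case we may instead write $\langle g,w\phi\rangle_m=\int w\phi\,(-\Delta)^mg$, which gives (3.5).

*The random part.* Return to the original coordinates, and let $A^{(i)},N^{(i)}$ be the measures formed from observation $i$ alone. The centered functional $\phi\mapsto\zeta(w\phi)-E\zeta(w\phi)$ equals $K^{-1}\sum_i(\zeta_i-E\zeta_i)$, where

$$\zeta_i(\phi)=\int w\phi\,dN^{(i)}-\int\psi'(g)w\phi\,dA^{(i)}.$$

Let $Z$ be its norm in the Hilbert space dual to $\|\cdot\|$. The dual norm of $\zeta_i$ is at most $C\int w\,d(N^{(i)}+A^{(i)})$. This quantity is bounded by a constant. Its mean is at most $Ch^d$, as is seen by summing over the regular balls $B(y_j,h)$. Its second moment is therefore at most $Ch^d$, and so $EZ^2\le C/K$.

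For independent centered vectors in a separable Hilbert space, with norms at most $u$ and second moments summing to at most $\Sigma$, the norm of the sum exceeds $2\{(\Sigma t)^{1/2}+ut\}$ with probability at most $2e^{-t}$ [Pinelis (1994), Theorem 3.4]. Taking $u=\Sigma=C/K$ gives the tail bound for $Z$.

Since $w=e^{-\beta[y]}$ on the rescaled unit ball, (3.6) follows from (3.11). Finally, (3.3) and $K\ge1$ give $E1_G\|\hat\theta-g\|_{x,h}^4\le C$. The event $G\setminus\mathcal E$ thus contributes at most $CP(G\setminus\mathcal E)^{1/2}\le C/K$ to the left side of (3.7). □

## 4. Applications to the examples.

### 4.1. Rates of convergence.

Assume the hypotheses of Theorem 1.1. Every measure in $\mathcal M$ has a density bounded above and below on $V$. So, for suitable $\kappa$, all balls of radius at most 1 contained in $V$ are $\kappa$-balanced. Take $r_0\le\min\{1,(\rho_2-\rho_1)/4\}$. If $\bar U\subset\Omega$, also take $r_0$ smaller than the distance from $U$ to $\partial\Omega$. Then A.2 holds, and Proposition 2.1 gives existence and uniqueness. The regularity part of A.3 holds at every $x\in U$ with $R=r_0/h$.

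Let $\theta_*$ be the extension of $\theta_0$ named in the theorem. Let $k$ be a real Schwartz function whose Fourier transform has compact support and equals 1 near the origin. Put $g=\theta_**h^{-d}k(\cdot/h)$. Since $\theta_*$ is bounded, $g$ satisfies A.3. On $V$, the density of $|N-\psi'(g)A|$ is at most $C|\theta_*-g|$.

**PROOF OF THEOREM 1.1(i).** Plancherel's identity gives $\|\theta_*-g\|_{W_2^\sigma}\le Ch^{s-\sigma}$ for $0\le\sigma\le s$. It also gives $h^m\|D^mg\|_{L_2}\le Ch^s$ if $s\le m$, and $h^{2m}\|\Delta^mg\|_{L_2}\le Ch^s$ if $s\le2m$. By Young's convolution inequality, $\int_Ub_x(g)^2dx\le Ch^{2s}$.

Integrate (3.7) over $x\in U$, noting that $|U\cap B(y,h)|\ge ch^d$ for $y\in U$. With $v=\hat\theta-g$,

$$E\,1_G\big\{\|v\|_{L_2(U)}^2+h^{2m}\|D^mv\|_{L_2(U)}^2\big\}\le C(h^{2s}+K^{-1}).\tag{4.1}$$

By interpolation on the bounded convex set $U$, the expression in braces dominates $ch^{2\sigma}\|v\|^2_{W_2^\sigma(U)}$ for $0\le\sigma\le m$. Adding the bound for $\theta_*-g$ completes the proof. □

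**PROOF OF THEOREM 1.1(ii).** All moments of $k$ of positive order vanish. Taylor's formula therefore gives $\sup|\theta_*-g|\le Ch^s$, and the same bound for $h^m|D^mg|$ if $s\le m$ and for $h^{2m}|\Delta^mg|$ if $s\le2m$. Hence $b_x(g)\le Ch^s$ on $U$.

Cover $U$ by $Ch^{-d}$ balls $B(x,h)$ with $x\in U$. Apply (3.6) and (2.1) on each ball, with $t=(d+1)\log(1/h)$. By hypothesis $t/K\to0$. The total exceptional probability is at most $P(G^c)+Ch^{-d}(e^{-cK}+e^{-t})$, which tends to zero. □

### 4.2. The condition on the regularization parameter.

**PROOF OF THEOREM 1.1(iii).** For sufficiency take $\theta_*=\theta_01_V$. By Plancherel's identity and dominated convergence, $\|\theta_*-g\|_{L_2}\to0$ and $h^m\|D^mg\|_{L_2}\to0$. Thus (4.1) holds with $o(1)$ in place of $h^{2s}$.

For necessity, suppose that $K$ is bounded along a subsequence. Put $\ell=n^{-1/d}$, so that $(h/\ell)^{2m}\le C$. Let $U'$ be a Euclidean ball with closure in $U\cap\Omega$. For $x\in U'$ define an event $F_x$ as follows.

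- In Examples 1 and 2, $N_n(B(x,\ell))=0$ and the density of $A_n$ is at least $\frac12\inf_Vf_A$ on $B(x,\ell)$.
- In Example 3, $B(x,\ell)$ contains exactly one $X_i$, and this point lies in $B(x,\ell/2)$.

The binomial formula, with the Glivenko–Cantelli theorem in Example 2, gives $P(F_x)\ge p_0>0$ for all large $n$, uniformly in $x$. We claim that on $F_x\cap G$,

$$D_x=\ell^{-d}\int_{B(x,\ell)}|\hat\theta(y)-\theta_0(x)|\,dy\ge c.\tag{4.2}$$

Rescale by $\ell$ about $x$ and put $u=\hat\theta-\theta_0(x)$. For a fixed smooth $\phi$ supported in the unit ball, the first term of (2.10) is $(h/\ell)^{2m}\int u(-\Delta)^m\phi$. Its absolute value is at most $CD_x$.

In Examples 1 and 2, take $\phi\ge0$ with $\int\phi=1$. Jensen's inequality and (2.10) give $ce^{-CD_x}\le\int e^{\hat\theta}\phi\,dA_n\le CD_x$, which implies (4.2).

In Example 3, take for $\phi$ a translate of a fixed cutoff, equal to 1 near $X_i$ and supported within distance $1/2$ of it. Then

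$$|Y_i-\psi'(\hat\theta(X_i))|\le CD_x.$$

Let $\Phi$ be the fundamental solution of $(-\Delta)^m$, a multiple of $|y|^{2m-d}$ or of $|y|^{2m-d}\log|y|$. It is locally in $W_2^m$ and vanishes at 0. So (2.10) gives $\langle u,\phi\,\Phi(\cdot-X_i)\rangle_m=0$. Applying $(-\Delta)^m$ to this test function produces a unit mass at $X_i$ plus a translate of a fixed smooth function. Hence $|u(X_i)|\le CD_x$. It follows that $|Y_i-\psi'(\hat\theta(X_i))|\ge ce^{-CD_x}$, and (4.2) holds again.

The set of $x\in U'$ for which $F_x$ occurs has expected measure at least $p_0|U'|$. So it has measure at least $p_0|U'|/2$ with probability at least $p_0/2$. When this happens and $G$ occurs,

$$c\le\int_{U'}D_x\,dx\le C\|\hat\theta-\theta_0\|_{L_1(U)}+o(1),$$

by continuity of translation in $L_1$. Thus $\hat\theta$ is not consistent. □

### 4.3. Pointwise limit theory.

**PROOF OF THEOREM 1.2.** As in Section 4.1, A.2 and A.3 hold with $x_0=x$, a small $r_0$, $R=r_0/h$ and the given polynomial $g$. Since $\Delta^mg=0$, (3.4) and (3.5) give $b_x(g)\le Ch^s$. The rate follows from (3.7) and (2.1).

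For the limit law, rescale by $h$ about $x$. Let $\Gamma$ have Fourier transform $(I_x+|\xi|^{2m})^{-1}$, so that

$$u(0)=\langle u,\Gamma\rangle_m+I_x\int u\Gamma,\qquad u\in W_2^m(R^d).\tag{4.3}$$

The transform extends analytically to a tube about $R^d$, where it is $O((1+|\xi|)^{-2m})$. Therefore $e^{\beta[y]}\Gamma\in W_2^m(R^d)$ for small $\beta$. Use such a $\beta$ in Theorem 3.2, and keep the notation of its proof. Then $S\to\infty$ and $\|z\|=O_P(K^{-1/2})$.

Given $\varepsilon>0$, choose a smooth compactly supported $\phi$ with $\|e^{\beta[y]}(\Gamma-\phi)\|_{W_2^m}\le\varepsilon$. Apply (4.3) to $u=\chi(\cdot/S)v=e^{\beta[y]}z$, which equals $v$ on the support of $\phi$ for large $n$. This gives

$$\Big|v(0)-\langle v,\phi\rangle_m-I_x\int v\phi\Big|\le C\varepsilon\|z\|.\tag{4.4}$$

On the support of $\phi$, $a\to\psi''(\theta_0(x))$ uniformly in probability. On any fixed ball, $A_n\to f_A(x)\,dy$ in probability in the norm dual to $W_2^m$. Indeed, the centered part has mean square norm $O(1/K)$, as in the proof of Theorem 3.2, and $f_A$ is continuous at $x$. Since $\|v\phi\|=O_P(K^{-1/2})$, (3.8) yields

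$$\langle v,\phi\rangle_m+I_x\int v\phi=\zeta(\phi)+o_P(K^{-1/2}).\tag{4.5}$$

Now $E\zeta(\phi)=O(h^s)=o(K^{-1/2})$. Also, $K\{\zeta(\phi)-E\zeta(\phi)\}$ is a sum of $n$ bounded i.i.d. terms, each of variance $h^d\{I_x\int\phi^2+o(1)\}$. In Examples 1 and 2 this variance comes from $N^{(i)}$, since the $A^{(i)}$ term is $O(h^d)$. In Example 3 it comes from $\{Y_i-\psi'(g(X_i))\}\phi(X_i)$. By Lindeberg's theorem, $K^{1/2}\zeta(\phi)$ is asymptotically $N(0,I_x\int\phi^2)$.

Combine (4.4) and (4.5) and let $\varepsilon\to0$. The limiting variance is $I_x\int\Gamma^2$, which has the stated value by Plancherel's identity. □

### 4.4. Arbitrary distributions.

**PROOF OF THEOREM 1.3.** By the differentiation theorem for measures, almost every $x\in\Omega_0$ is an interior point at which

$$r^{-d}|\nu-f_\nu(x)\,dy|(B(x,r))\to0\quad\text{as }r\to0,\qquad\nu\in\mathcal M.\tag{4.6}$$

Here $f_\nu$ is the density of the absolutely continuous part of $\nu$, and $f_\nu(x)>0$ because $x\in\Omega_0$. Fix such a point. Choose $\kappa$ so that, for every $\nu$, the product of $f_\nu(x)$ and the volume of the unit ball lies in $[2/\kappa,\kappa/2]$. This determines $M$.

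By (4.6), there is an $r_0$ such that $B(y,r)$ is regular whenever $|y-x|\le r\le r_0$. Thus A.2 holds with $x_0=x$. For fixed $R$ and small $h$, (4.6) also shows that $B(y,r)$ is regular when $|y-x|<Rh$ and $h\le r\le Rh$.

(i) For each fixed $R\ge2$, A.3 therefore holds for large $n$ with the constant function $g=\theta_0(x)$. By (4.6), $b_x(g)\to0$. So (3.7) gives

$$\limsup_nE\,1_G|\hat\theta(x)-\theta_0(x)|^2\le Ce^{-cR},$$

with constants that do not depend on $R$. Let $R\to\infty$.

(ii) Adding constants to a minimizer shows that $\int e^{\hat\theta}=1$ whenever one exists. In that case $\int|e^{\hat\theta}-f_0|=2\int(f_0-e^{\hat\theta})_+$. If $K\to\infty$, the expectation of the right side tends to zero by (i) and dominated convergence.

Conversely, suppose that $e^{\hat\theta}$ is $L_1$ consistent while $K$ is bounded along a subsequence. Put $\ell=n^{-1/d}$. For each integer $L\ge1$, the function

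$$x\mapsto E\min\Big\{1,\ (L\ell)^{-d}\int_{B(x,L\ell)}|e^{\hat\theta}-f_0|\Big\}$$

tends to zero in $L_1$ on bounded sets. Along a further subsequence it tends to zero almost everywhere, for all $L$. Fix such an $x\in\Omega_0$ that also satisfies (4.6).

Choose $\rho\in(0,1)$ so that, for large $n$, the ball $B(x,\rho\ell)$ contains no observation with probability at least $3/4$. Choose $L$ so large that $L\ell\ge L_0h$ and the bound (3.2), with $r_1=L\ell$, is at most $1/4$. Rescale by $L\ell$ about $x$, and put $H=(L\ell/h)^{2m}\ge1$. For each large $n$ in the subsequence we can then select a sample in $G$ so that:

- no observation lies in $\{|y|<\rho/L\}$;
- $v_n=\hat\theta/H$ has $W_2^m$ norm at most 1 on the unit ball;
- along the selected samples, $e^{\hat\theta}\to f_0(x)$ in $L_1$ of the unit ball.

The functions $v_n-\theta_0(x)/H$ are uniformly bounded and tend to zero in measure, hence in $L_1$. Take a smooth $\phi\ge0$ with $\int\phi=1$ and support in $\{|y|<\rho/L\}$. Equation (2.10) reads

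$$\int v_n(-\Delta)^m\phi+\int e^{\hat\theta}\phi=0.$$

The first term tends to 0 and the second to $f_0(x)>0$, a contradiction. □
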